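# PERIODIC FORMULAS AND A DECISION METHOD FOR MULTISTAGE POLYNOMIAL INTEGER PROGRAMS, UP TO AN INTEGRALITY TOLERANCE

Claude

*Autonomous unpublished manuscript*

Let $P1$ be the problem of finding

$$z_1(b)=\sup_{x^1}\ \inf_{x^2}\ \sup_{x^3}\cdots\ f(b,x^1,\dots,x^k). \tag{1}$$

In (1), $b$ is a real $m$-vector, and the $k$ stages $x^i$ are real vectors chosen alternately by a maximizer and a minimizer. The function $f$ has values in $[-\infty,\infty]$ and is semialgebraic, meaning that the condition $t<f$ is a Boolean combination of polynomial inequalities with integer coefficients. Constraints are imposed by making $f$ infinite, to the disadvantage of the player who first violates one. No convexity, continuity, or boundedness is assumed. The case $k=1$ includes linear and polynomial programming with right-hand side $b$. If $f$ has only the values 0 and 1, sup and inf are the quantifiers "there exists" and "for all."

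Let $P2$ be the same problem with certain designated variables restricted to integers, and let $z_2(b)$ be its value. By Tarski's theorem,¹ $z_1$ is semialgebraic and can be computed. $P2$ contains all of first-order arithmetic, and is unsolvable even for one stage with quadratic constraints.² For linear programs, however, Gomory³ found a simple relation between the two values. When $b$ is well inside the cone of an optimal basis, $z_2(b)-z_1(b)$ depends only on the image of $b$ in a finite group, so one finite table serves for all these $b$.

We will show that a table of this kind exists for every $P2$ and all $b$, provided integrality is tested as computer codes test it, up to a positive tolerance. With this proviso, the whole first-order theory of the real numbers and the integers, with addition and multiplication, has a decision method. The work is bounded by a tower of exponentials of height proportional to the number of stages, and we will show that such a tower is necessary.

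Write $|u|$ for the maximum norm and $\|u\|$ for the distance in this norm from $u$ to the nearest integer vector. Fix $\varepsilon>0$. Let $z^+(b)$ be the value of $P2$ when the maximizer's integer variables need only satisfy $\|x\|\le\varepsilon$, while the minimizer's remain exact. Let $z^-(b)$ be the value when only the minimizer has this privilege. The function $f$ is not perturbed. Clearly $z^-\le z_2\le z^+$.

A *table* for a pair of functions $(L,U)$ consists of a semialgebraic map $\xi$ into some $\mathbb R^M$, an integer $q\ge2$, and a semialgebraic function $\varphi_g$ for each element $g$ of the finite group $G=(q^{-1}\mathbb Z/\mathbb Z)^M$, such that

$$L(b)\le\varphi_g(b)\le U(b)\qquad\text{whenever}\quad\|\xi(b)-g\|\le1/q. \tag{2}$$

**THEOREM 1.** *For every $P2$ and every $\varepsilon>0$, the pair $(z^-,z^+)$ has a table, valid for all real $b$.*

Thus one rounds $\xi(b)$ to a group element and evaluates the function entered there. The choice of entry is periodic in $\xi(b)$, which in general is not linear in $b$. For example, to maximize an integer $x$ subject to $x^2\le b$, where $b\ge0$, take $\xi=\sqrt b$ and $q\ge2/\varepsilon$. For $0\le g<1$, the entry is $\sqrt b$ if $\|g\|\le1/q$, and $\sqrt b-g+1/q$ otherwise.

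The interval $[z^-,z^+]$ may be wide, and then the table does not determine $z_2$. When the tolerance has little effect, we get exact periodicity in $b$ itself.

**THEOREM 2.** *Let $m=1$. Suppose that for some $\varepsilon>0$ and all large integers $b$, the value $z_2(b)$ is an integer and $z^-(b)$, $z^+(b)$ are within $1/3$ of it. Then there is a positive integer $D$ such that, on each residue class modulo $D$, $z_2(b)$ agrees for large $b$ with a polynomial.*

Conversely, any integer-valued function given by polynomials $p_0,\dots,p_{D-1}$ on the residue classes arises in this way. One maximizes over an integer $x$, with $f=p_j(b)$ when $|b-Dx-j|<1/2$, with $f=-\infty$ otherwise, and with $\varepsilon<1/(2D)$. Theorem 2 therefore characterizes the value functions that survive a tolerance in this sense. In particular, no formulation with any number of stages recognizes the squares or the primes in this way.

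To describe the work involved, put $\exp_0(\ell)=\ell$ and $\exp_{j+1}(\ell)=2^{\exp_j(\ell)}$. Steps are those of a Turing machine, integers are written in binary, and powers are written as products. Take $\varepsilon$ rational, and let $\ell$ be the total length of $P2$ and $\varepsilon$.

**THEOREM 3.** *The table of Theorem 1 can be computed in $\exp_{ck}(\ell)$ steps, where $c$ is an absolute constant. For rational $b$ and $t$ of total length $\ell'$, one can then select a true statement from the two statements*

$$z^+(b)>t,\qquad z^-(b)\le t$$

*in $O(\ell'^3)$ more steps. The implied constant depends only on the table.*

Applied to an arbitrary sentence about real numbers and integers, this names a player who wins when that player alone has the tolerance. Both players may qualify. If $z^-=z^+$, the sentence is decided exactly.

That case includes Tarski's sentences, which have no integer variables. It also includes Presburger's linear sentences about integers,⁴ for we can replace each inequality $\sum a_ix_i\le a_0$ with integer data by $\sum a_ix_i\le a_0+1/2$ and take $\varepsilon\sum|a_i|<1/2$. Moreover, all the coefficients of $f$ can be placed in $b$. The time is then cubic once the form of the problem and $\varepsilon$ are fixed, although exact linear sentences of a fixed form are already NP-hard.⁵

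**THEOREM 4.** *There is an absolute constant $c'$ with the following property. Fix $k\ge1$ and a rational $\varepsilon$ with $0<\varepsilon\le1/4$. No algorithm finds in $\exp_k(\ell)$ steps the value of every $P2$ which has at most $2k+c'$ stages, has no parameter $b$, and satisfies $z^-=z^+\in\{0,1\}$.*

The closest earlier result known to us is Hrushovski's⁶ on finite fields with an additive character. It gives an approximate elimination of quantifiers and averages, and a decision method, by means of Weil's bound. Our results can be regarded as its counterpart for the ordered real field. Gao, Avigad, and Clarke⁷ decide real sentences up to a numerical perturbation, but require bounded variables. The conclusion of Theorem 2 is known, with no hypothesis on tolerance, for pure integer linear problems whose coefficients are polynomials in $b$.⁸

The idea that a semialgebraic set, reduced modulo a lattice, fills out translates of subtori comes from Ullmo and Yafaev and from Peterzil and Starchenko,⁹ who describe the closure of such an image. Lemma 2 below is an approximate version which is effective, is uniform in parameters, and carries an objective function. These features allow it to be iterated. Its arithmetic step is Dirichlet's box argument, which plays the part of the coinciding partial sums in reference 3.

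We begin the proofs with some standard facts. Call a number or a running time *moderate* if it is at most $\exp_c$ of the length of the data in hand, with $c$ an absolute constant. A fixed number of moderate constructions in succession is moderate. Until the proof of Theorem 4, formulas have only real quantifiers.

(a) The quantifiers of a formula can be eliminated in moderate time.¹⁰ In particular, suprema and infima over semialgebraic families are semialgebraic. If a formula defines a subset of the line depending on real parameters, its number of boundary points has a moderate, computable bound independent of the parameters. Indeed, these points are roots of the polynomials in the quantifier-free formula that do not vanish identically.

(b) A point can be chosen from each nonempty member of a semialgebraic family by a formula of moderate length. On the line, take the leftmost component. Choose its midpoint if it is bounded, its point at distance 1 from the end if it is a half-line, and 0 if it is the whole line. In higher dimensions, choose the coordinates successively.

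(c) Near all but finitely many points, a semialgebraic function of one variable, with any real parameters fixed, is either constant (possibly infinite) or continuously differentiable and strictly monotone.¹¹

Let $h(b,u)$ be semialgebraic, with $u\in\mathbb R^n$. We will often suppress $b$. Let $r$ be a positive integer, $\delta=1/r$, and $R=(2r)^n$. For an integer vector $v$, define

$$T_vh(u)=\sup_{s\in\mathbb R}\ \inf_{0\le t\le1}\ \sup_{|e|\le\delta}\ h\bigl(u+(s+t)v+e\bigr). \tag{3}$$

This function is unchanged by translation along $v$, and by any translation that leaves $h$ unchanged. For every $s$ there is a $t\in[0,1]$ with $s+t$ an integer, so

$$T_vh(u)\le\sup\{h(u'):\|u'-u\|\le\delta\}. \tag{4}$$

**LEMMA 1.** *Let $E$ be a coordinate subspace of $\mathbb R^n$. Let $X_b$ be the set of $u\in E$ such that $T_vh(u)<h(u)$ for every integer $v\in E$ with $0<|v|\le R$. One can compute in moderate time finitely many semialgebraic maps $a(b)$ such that, for every $b$, each point of $X_b$ is within $\delta$ of one of the $a(b)$.*

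*Proof:* Fix a coordinate $i$, and let $Y_b$ be the projection of $X_b$ on the $i$th axis. By (b), choose for $t\in Y_b$ a point $\gamma(t)\in X_b$ with $i$th coordinate $t$, semialgebraically in $(b,t)$. Put $\eta=\delta/(2R)$. Call $t\in Y_b$ regular if it lies in an open interval contained in $Y_b$ on which

(i) $\gamma$ is continuously differentiable;

(ii) $h(\gamma)$ is constant or strictly monotone;

(iii) each component of $\gamma'/|\gamma'|$ stays in a single interval $[j\eta,(j+1)\eta)$, with $j$ an integer.

Note that $|\gamma'|\ge1$, and that only the values $|j|\le1/\eta$ occur in (iii). By (a) and (c), the irregular points form a finite set. This set is defined by a formula of moderate length, so by (a) its size has a moderate bound $N$ independent of $b$.

We claim that no closed interval of length $R$ consists of regular points. On such an interval, by connectedness, $h(\gamma)$ would be monotone and $\gamma'/|\gamma'|$ would vary by at most $\eta$. The corresponding arc has length at least $R$ in the maximum norm. Parametrize it by this length as $\sigma(s)$, in a direction in which $h$ does not decrease. With $u=\sigma(0)$ and $w=\sigma'(0)$, we have $w\in E$, $|w|=1$, and

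$$|\sigma(s)-u-sw|\le\delta/2,\qquad h(\sigma(s))\ge h(u)\qquad(0\le s\le R). \tag{5}$$

Divide the unit cube into $R$ half-open cubes of side $\delta/2$. Two of the points $0,w,\dots,Rw$, taken modulo 1, fall in the same cube. Hence there are an integer $p$ with $1\le p\le R$ and an integer vector $v$ with $|pw-v|<\delta/2$. It follows that $v\in E$ and $|v|=p$. By (5), for $0\le t\le1$ the point $u+tv$ is within $\delta$ of $\sigma(tp)$, where $h$ is at least $h(u)$. Taking $s=0$ in (3) gives $T_vh(u)\ge h(u)$. This contradicts $u\in X_b$ and proves the claim.

Each component of $Y_b$ therefore has length at most $(N+1)R$. The number of boundary points of $Y_b$ is moderate, and the $j$th of them, taken as 0 if it does not exist, is a semialgebraic function of $b$. Add to these functions the numbers $0,\delta,2\delta,\dots,(N+1)R$. Every point of $Y_b$ is within $\delta$ of one of the results. Doing this for each $i$ and taking all combinations of coordinates gives the maps $a(b)$. ∎

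For $\rho\ge0$, put

$$H_\rho(b)=\sup\{h(b,u):\|u\|\le\rho\}.$$

**LEMMA 2.** *For rational $\rho>0$, the pair $(H_0,H_\rho)$ has a table, which can be computed in moderate time.*

*Proof:* Take the least $r\ge2$ for which $(n+4)\delta\le\rho$. For a sequence $\nu=(v_1,\dots,v_p)$ of integer vectors, let $V_\nu$ be its span, choose a coordinate subspace $E_\nu$ complementary to $V_\nu$, and put

$$h_\nu=T_{v_p}\cdots T_{v_1}h.$$

Then $h_\nu$ is unchanged by translations in $V_\nu$. We use the sequences obtained from the empty one by repeatedly appending an integer vector $v\in E_\nu$ with $0<|v|\le R$. They have at most $n$ terms, so their number is moderate. Each $T_v$ only places a few blocks of quantifiers around the preceding formula, so every $h_\nu$ has a formula of moderate length.

Apply Lemma 1 to each $h_\nu$ and $E_\nu$. List all the resulting maps as $a_j(b)$. If $a_j$ comes from $\nu$, put $V_j=V_\nu$ and

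$$\zeta_j(b)=\sup\{h_\nu(b,u):|u-a_j(b)|\le\delta\}.$$

This list has two properties, for every $b$.

(A) *For each $u$ there is a $j$ such that $h(u)\le\zeta_j$ and $u$ is within $\delta$ of $a_j+V_j$.*

To see this, take a longest $\nu$ with $h_\nu(u)\ge h(u)$; the empty sequence qualifies. For every permitted next vector $v$ we have $T_vh_\nu(u)<h(u)\le h_\nu(u)$. Both $T_vh_\nu$ and $h_\nu$ are unchanged when $u$ is replaced by its projection $\bar u$ on $E_\nu$ along $V_\nu$. Thus $\bar u$ is in the set covered by Lemma 1, and is within $\delta$ of some $a_j$ coming from $\nu$. For this $j$ we have $\zeta_j\ge h_\nu(\bar u)\ge h(u)$.

(B) *If $u\in a_j+V_j$, then $\zeta_j\le\sup\{h(u'):\|u'-u\|\le(n+1)\delta\}$.*

Indeed, by invariance $\zeta_j$ is the supremum of $h_\nu$ within distance $\delta$ of $u$, and we then apply (4) at most $n$ times.

Now let $\xi$ consist of all the $a_j$, and let $q=r$. An element $g$ of $G$ has one part $g_j$ for each $a_j$. Say that $g$ *admits* $j$ if $\|g_j+w\|\le2\delta$ for some $w\in V_j$. It is enough to try $w=\sum t_iv_i$ with $0\le t_i\le1$, so this is decided by moderately many linear programs. Put

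$$\varphi_g(b)=\max\{\zeta_j(b):g\text{ admits }j\},$$

an empty maximum being $-\infty$.

Suppose that $\|\xi(b)-g\|\le\delta$. If $u$ is an integer vector, the $j$ given by (A) is admitted, so $h(u)\le\varphi_g$. Hence $H_0\le\varphi_g$. If $j$ is any admitted index, then $a_j+V_j$ contains a point $u$ with $\|u\|\le3\delta$, and (B) gives $\zeta_j\le H_{(n+4)\delta}$. Hence $\varphi_g\le H_\rho$. ∎

To prove Theorem 1 we remove the stages one at a time, beginning with the last. Let $L_i$ and $U_i$ be the values of the stages after the $i$th, as functions of $(b,x^1,\dots,x^i)$, under the rules for $z^-$ and $z^+$ respectively. Then $L_k=U_k=f$, and this pair has a table with $\xi=0$ and every entry equal to $f$.

Suppose that $(L_i,U_i)$ has a table $\xi,q,\varphi_g$, and that stage $i$ belongs to the maximizer. Write $x=x^i$, let $x_I$ be its integer variables, and let $y=(b,x^1,\dots,x^{i-1})$. Then

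$$L_{i-1}(y)=\sup_{\|x_I\|=0}L_i(y,x),\qquad U_{i-1}(y)=\sup_{\|x_I\|\le\varepsilon}U_i(y,x).$$

Represent the elements of $G$ in $[0,1)^M$. For $u=(u',u'')$, define the semialgebraic function

$$h(y,u)=\sup\Bigl\{\varphi_g(y,x):\ g\in G,\ \ |\xi(y,x)-g-u'|\le\frac1{2q},\ \ x_I=u''\Bigr\}, \tag{6}$$

where $x$ ranges over real vectors. Put $\rho=\min(\varepsilon,1/(2q))$.

If $x_I$ is integral, write a point of $q^{-1}\mathbb Z^M$ nearest to $\xi(y,x)$ as $g+u'$, with $u'$ integral. Then (2) and (6) give $L_i(y,x)\le\varphi_g(y,x)\le H_0(y)$. On the other hand, if $\|u\|\le\rho$, every pair $g,x$ occurring in (6) has $\|\xi(y,x)-g\|\le1/q$ and $\|x_I\|\le\varepsilon$. For such a pair, $\varphi_g(y,x)\le U_i(y,x)\le U_{i-1}(y)$. Therefore

$$L_{i-1}\le H_0\le H_\rho\le U_{i-1},$$

and the table supplied by Lemma 2 is a table for $(L_{i-1},U_{i-1})$.

If stage $i$ belongs to the minimizer, apply the same argument to $(-U_i,-L_i)$, which has a table with entries $-\varphi_g$, and change signs again. After $k$ stages we have a table for $(L_0,U_0)=(z^-,z^+)$. This proves Theorem 1, since $\varepsilon$ can always be replaced by a smaller rational number.

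Each stage takes moderate time in terms of $\ell$ and the length of the preceding table, including the elimination of quantifiers from the new formulas. This gives the first bound of Theorem 3.

For rational $b$, each component of $\xi(b)$ is a root of a nonzero polynomial of bounded degree with integer coefficients of $O(\ell')$ digits. Its absolute value is thus at most $2^{O(\ell')}$. Bisection locates it between consecutive multiples of $1/q$ by $O(\ell')$ evaluations of a fixed quantifier-free formula, each costing $O(\ell'^2)$ steps. This supplies a $g$ for (2), and one more evaluation decides whether $t<\varphi_g(b)$. If so, $z^+(b)>t$, and if not, $z^-(b)\le t$. This completes Theorem 3.

Tables can also be carried through averages. The following extension, which is not needed for the remaining proofs, covers multistage stochastic programs with bounded objective.

**THEOREM 5.** *Suppose $0\le f\le1$, and allow some of the stages in (1) to be averages over a variable uniformly distributed on $[0,1]$. Then Theorems 1 and 3 hold with $z^--\varepsilon$ and $z^++\varepsilon$ in place of $z^-$ and $z^+$.*

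*Proof:* To avoid questions of measurability, use lower integrals in $z^-$ and upper integrals in $z^+$. Additive errors pass unchanged through sup and inf, so it suffices to remove one average at the cost of an additional error $\varepsilon/k$. We may truncate all entries to $[0,1]$.

The functions $\psi_g(\theta)=\prod_j\max(0,1-q\|\theta_j-g_j\|)$ are nonnegative and sum to 1. Hence $F=\sum_g\psi_g(\xi)\varphi_g$ lies everywhere between the two functions for which we have a table. Approximate the $\psi_g$ by Fejér sums and round the coefficients to rational numbers. Then $F(y,x)$ is within $\varepsilon/(2k)$ of a sum of moderately many terms $A\cos2\pi\theta$, where $A(y,x)$ and $\theta(y,x)$ are semialgebraic and $|A|\le1$.

Consider one term. By (a) and (c), for every $y$ we can divide $[0,1]$ into at most $N$ intervals, $N$ being moderate, inside which $\theta$ is continuously differentiable in $x$ and both $A$ and $\theta'$ are monotone. By the second mean value theorem, the part where $|\theta'|>K$ contributes $O(N/K)$ to the integral. Let $A^*=A$ where $\theta'$ exists and $|\theta'|\le K$, and let $A^*=0$ elsewhere. Then $A^*\cos2\pi\theta$ has total variation $O(N+K)$, so

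$$\int_0^1A\cos2\pi\theta\,dx=\frac1S\sum_{s=1}^SA^*(y,s/S)\cos2\pi\theta(y,s/S)+O\Bigl(\frac NK+\frac{N+K}S\Bigr).$$

Take the functions $\theta(y,s/S)$ from all the terms as the components of the new $\xi$, with a new denominator $q'$. To form the entry for $g$, replace each $\theta(y,s/S)$ by the corresponding component of $g$, round the cosine to a rational number within $1/q'$, and add the terms. This adds an error $O(1/q')$ per term. Moderate choices of $K$, then $S$ and $q'$, make the total of these errors at most $\varepsilon/(2k)$. ∎

We come next to Theorem 2. Take a table for $(z^-,z^+)$. For large $b$, each entry is either always finite or always infinite. Let $\Xi(b)$ be the vector made up of $\xi(b)$ and the finite entries $\varphi_g(b)$. We write vectors of this size as $u=(u_\xi,(u_g))$. By Puiseux expansion,

$$\Xi(b)=c_0+\sum_sb^sc_s+o(1),$$

where $s$ runs over finitely many positive rational numbers.

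Let $W$ be the group of integer vectors $w$ for which $w\cdot c_s$ is rational when $s$ is an integer and zero otherwise. It contains every integer vector in its real span. Choose $D$ so that all the numbers $Dw\cdot c_s$, with $w\in W$ and $s>0$, are integers. From now on restrict $b$ to the class of a positive integer $b_0$ modulo $D$, and put

$$u_0=c_0+\sum_sb_0^sc_s,\qquad \Omega=u_0+W^\perp.$$

If $w\in W$, then $w\cdot(\Xi(b)-u_0)$ tends to 0 modulo 1. If $w$ is any other integer vector, then $|w\cdot\Xi(b)-p(b)|/\log b\to\infty$ for every polynomial $p$ with rational coefficients. For a semialgebraic function, this condition implies uniform distribution modulo 1 along every arithmetic progression, by Boshernitzan's theorem.¹² Weyl's criterion now shows that the limit points of $\Xi(b)$ modulo 1 are exactly the points of the affine space $\Omega$, taken modulo 1.

Call $g$ active at $u\in\Omega$ if $\|u_\xi-g\|<1/q$. This is an open condition on $u$, and every $u$ has an active $g$. Let $b\to\infty$ through a sequence along which $\Xi(b)\to u$ modulo 1. If $g$ is active at $u$, then eventually $\varphi_g(b)$ is within $1/3$ of the integer $z_2(b)$. Hence $\varphi_g$ is a finite entry, $\|u_g\|\le1/3$, and along the sequence

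$$\varphi_g(b)-z_2(b)\to\langle u_g\rangle, \tag{7}$$

where $\langle t\rangle$ is $t$ minus the nearest integer.

By (7), the difference of two entries active at the same point converges along a sequence. Being semialgebraic, it then converges as $b\to\infty$. Fix a $g_0$ that is active somewhere. Since $\Omega$ is connected, a finite limit $\lambda_g=\lim(\varphi_g-\varphi_{g_0})$ exists for every $g$ that is active anywhere. Along our sequence,

$$z_2(b)-\varphi_{g_0}(b)\to\chi(u),\qquad\text{where }\chi(u)=\lambda_g-\langle u_g\rangle. \tag{8}$$

The left side does not involve $g$, so $\chi(u)$ does not depend on which active $g$ is used. The formula then shows that $\chi$ is continuous and bounded on $\Omega$.

Since $z_2(b)$ is an integer, (8) shows that $\chi(u)+u_{g_0}$ is an integer, and by continuity it is constant. Thus the coordinate $u_{g_0}$ is bounded on the affine space $\Omega$, so it is constant, and so is $\chi$. The corresponding unit vector therefore lies in $W$. This means that $\varphi_{g_0}(b)=p(b)+\text{constant}+o(1)$ for a polynomial $p$ with rational coefficients. By (8) and the compactness of the torus, $z_2(b)-p(b)$ converges along the whole residue class. Its values are rational numbers with a common denominator, so it is eventually constant. This proves Theorem 2.

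For Theorem 4 we must force large numbers to be exact integers although every test for integrality is inexact. We enlarge the available range repeatedly by means of common multiples, a device related to the one used by Fischer and Rabin¹³ for Presburger arithmetic.

We now allow in formulas the expression $Z(s)$, standing for "there is an integer equal to $s$." A sentence becomes a problem $P2$ when its quantifiers are moved to the front and $f$ is taken as the truth value of what remains. Each block of like quantifiers is a stage. In evaluating $z^+$ or $z^-$, each occurrence of $Z(s)$ is read either as $\|s\|=0$ or as $\|s\|\le\varepsilon$. Call a formula *stable* if it defines the same set however these readings are assigned to the occurrences. Boolean operations and real quantifiers preserve stability, and a stable sentence has $z^-=z^+$.

**LEMMA 3.** *Let $\varepsilon\le1/4$ and $N\ge7$. Let $C(y)$ be a stable formula defining $\{1/N,2/N,\dots,1\}$, and let $N'$ be the least common multiple of $1,\dots,N$. Then the following formula $C'(y)$ is stable and defines $\{1/N',2/N',\dots,1\}$:*

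> *$0<y\le1$, and for all real $t,e$ with $1/3\le e\le2/3$ and $Z(yt-e)$, there are real $y_1,y_2,s$ with $C(y_1)$, $C(y_2)$, $sy_2=ty_1$, and not $Z(s)$.*

*Proof:* Let $0<y\le1$. The possible values of $s$ are $it/j$, with integers $1\le i,j\le N$.

If $yN'$ is not an integer, some integer multiple $t$ of $N'$ makes the fractional part $e$ of $yt$ lie in $[1/3,2/3]$. Then $yt-e$ and all the $it/j$ are integers, so $C'(y)$ is false under every reading.

Suppose that $yN'$ is an integer and that $C'(y)$ is false under some reading. Then there is a $t$ with

$$\|yt\|\ge\tfrac13-\tfrac14=\tfrac1{12},\qquad\|it/j\|\le\tfrac14\quad(1\le i,j\le N). \tag{9}$$

Fix $j$ and let $\theta=\|t/j\|\le1/4$. If $1\le i<N$ and $i\theta\le1/4$, then $(i+1)\theta\le1/2$, so $(i+1)\theta=\|(i+1)t/j\|\le1/4$. By induction $\theta\le1/(4N)$. Hence $t$ is within $j/(4N)\le1/4$ of a multiple of $j$, for each $j$. These multiples must all be the same integer, which is then divisible by $N'$. By the case $j=1$, this integer is within $1/(4N)$ of $t$. It follows that $\|yt\|\le1/(4N)<1/12$, contrary to (9). ∎

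We have $N'\ge2^N$ for $N\ge7$.¹⁴ Start with the quantifier-free formula that lists $1/n,\dots,1$, where $n\ge7$, and apply Lemma 3 a total of $k+4$ times. The two copies of $C$ can have their blocks of quantifiers merged, so each application adds two blocks, apart from one extra block at the start. We obtain a stable formula $C$ with $2k+9$ blocks and with $N\ge\exp_{k+4}(n)$. For fixed $k$, it can be written in time polynomial in $n$. The formula

> $x=0$, or $C(xy)$ holds for the least $y$ satisfying $C$

is then stable, has $2k+O(1)$ blocks, and defines $\{0,1,\dots,N\}$.

By the time hierarchy theorem,¹⁵ there is a language decided by a one-tape machine in $O(\exp_{k+2}(n))$ steps on inputs of length $n$, but by no machine in $O(\exp_{k+1}(n))$ steps. An accepting computation is an $S\times S$ array over a fixed alphabet. Its first row is determined by the input, each later entry is determined by the neighboring entries in the row above, and an accepting symbol occurs. If there is such an array, there is one with $S=O(\exp_{k+2}(n))$.

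Following Gödel, code the $i$th entry of the array as the remainder of an integer $X$ on division by $1+iY$. For large $S$, the Chinese remainder theorem allows $Y=(S^2)!$ and $X<2^{S^5}$. For large $n$ these numbers are at most $N$, as are the quotients and remainders involved.

Acceptance is thus expressed by the sentence "there are $S,X,Y$ coding an accepting array," with all variables ranging over $\{0,\dots,N\}$. This sentence has a fixed number of quantifier blocks and length polynomial in $n$. Restrict its variables by the stable formula just constructed. The result is a stable sentence with at most $2k+c'$ blocks, computable from the input in polynomial time, which for large $n$ is true exactly when the machine accepts. An algorithm of the kind excluded by Theorem 4 would decide the language in $\exp_k(n^{O(1)})=O(\exp_{k+1}(n))$ steps. This contradiction proves Theorem 4.

In conclusion, the same calculation gives bounds on both sides when both players have a tolerance. Fix a rational $b$, and let $z(\alpha,\beta)$ be the value when the maximizer has tolerance $\alpha$ and the minimizer $\beta$, both positive and rational. This is again a problem $P2$, since a nearly integer variable is an integer plus a bounded real variable. Take a rational $\varepsilon$ with $0<\varepsilon<\min(\alpha,\beta)$. For each of the pairs $(\alpha-\varepsilon,\beta)$ and $(\alpha,\beta-\varepsilon)$, (i) compute the table, (ii) round $\xi(b)$ to an element of $G$, and (iii) evaluate its entry. The two results $\varphi'$ and $\varphi''$ satisfy

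$$z(\alpha-\varepsilon,\beta+\varepsilon)\le\varphi'\le z(\alpha,\beta)\le\varphi''\le z(\alpha+\varepsilon,\beta-\varepsilon).$$

As $\varepsilon\to0$, both converge to $z(\alpha,\beta)$ unless the nondecreasing function $t\mapsto z(\alpha+t,\beta-t)$ has a jump at $t=0$.

---

¹ Tarski, A., *A Decision Method for Elementary Algebra and Geometry* (Berkeley: University of California Press, 1951).

² Jeroslow, R. G., "There cannot be any algorithm for integer programming with quadratic constraints," *Operations Res.*, 21, 221–224 (1973).

³ Gomory, R. E., "On the relation between integer and noninteger solutions to linear programs," *Proc. Natl. Acad. Sci.*, 53, 260–265 (1965).

⁴ Presburger, M., in *Comptes Rendus du I Congrès des Mathématiciens des Pays Slaves* (Warsaw, 1929), pp. 92–101.

⁵ Nguyen, D., and I. Pak, "Short Presburger arithmetic is hard," *SIAM J. Comput.*, 51 (2022).

⁶ Hrushovski, E., "Ax's theorem with an additive character," *EMS Surv. Math. Sci.*, 8 (2021); arXiv:1911.01096.

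⁷ Gao, S., J. Avigad, and E. M. Clarke, "Delta-decidability over the reals," *Proc. 27th Symposium on Logic in Computer Science* (2012).

⁸ Bogart, T., J. Goodrick, and K. Woods, "Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior," *Discrete Analysis* (2017), and the references there.

⁹ Ullmo, E., and A. Yafaev, "O-minimal flows on abelian varieties," arXiv:1610.01488; Peterzil, Y., and S. Starchenko, "Algebraic and o-minimal flows on complex and real tori," *Adv. Math.*, 333 (2018); arXiv:1701.09080.

¹⁰ Collins, G. E., "Quantifier elimination for real closed fields by cylindrical algebraic decomposition," *Lecture Notes in Computer Science*, 33, 134–183 (1975).

¹¹ van den Dries, L., *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998), chaps. 3 and 7.

¹² Boshernitzan, M. D., "Uniform distribution and Hardy fields," *J. Analyse Math.*, 62, 225–240 (1994).

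¹³ Fischer, M. J., and M. O. Rabin, "Super-exponential complexity of Presburger arithmetic," *SIAM–AMS Proc.*, 7, 27–41 (1974).

¹⁴ Nair, M., "On Chebyshev-type inequalities for primes," *Amer. Math. Monthly*, 89, 126–129 (1982).

¹⁵ Hartmanis, J., and R. E. Stearns, "On the computational complexity of algorithms," *Trans. Amer. Math. Soc.*, 117, 285–306 (1965).
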